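# Comparison of two populations under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler test the equality of two spiked covariance matrices from dependent observations. They require rotation invariant noise with a bounded spectrum, and distinct spikes that are visible in each sample covariance matrix. We keep the rotation invariance and otherwise leave the dependence unrestricted, so that it may include unit roots, long memory and nonstationarity. When the dimension $m$ and the sample sizes are proportional, we find a sharp threshold $\theta_*$ for the spikes. It equals $(5+\sqrt{21})/2$ if both samples have at least $m$ observations. Above it, we construct a test whose level is guaranteed in finite samples, with equal or diverging spikes allowed. The test is consistent against exactly the alternatives that invariant tests can detect from independent Gaussian observations. Below the threshold, no test is uniformly consistent, even against well separated alternatives.

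## 1 Introduction

In high dimension, dependence between observations is easily mistaken for dependence between variables. Efron (2009) showed how one leaks into the other. Onatski and Wang (2021) showed that persistent time series produce strong principal components when no factor is present. Hoff (2016) proved that, for a single data matrix, tests invariant to an unrestricted covariance on one side cannot be both unbiased and useful for the covariance on the other side.

Mariétan and Morgenthaler (2020a,b,c) ask how two populations can be compared when the dependence is unknown. They model a sample covariance matrix as $P^{1/2}WP^{1/2}$, where $P$ is a finite rank perturbation of the identity and $W$ is rotation invariant. Their tests use the leading eigenvalues and eigenvectors, and rely on a bound on the spectrum of $W$.

This paper removes the bound. The leading eigenvectors may then be meaningless, and one sample alone says nothing about the spikes. Two samples, however, can still be compared. We retain from each sample only its *flag*: the span of the first observation, the span of the first two, and so on. The law of the flag does not involve the dependence, and the relative position of two flags determines the spikes and the angles between their directions. Above an explicit threshold, the dependence costs nothing in the rate of detection, in any direction of the alternative.

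Section 2 constructs the test and relates it to earlier work. Section 3 states the main theorems and Section 4 the tools behind them. All proofs are in Appendix A.

## 2 Statistical test

### 2.1 Hypotheses

**Assumption 2.1.** We observe
$$\mathbf X=P_X^{1/2}Z_X\in\mathbb R^{m\times n_X},\qquad \mathbf Y=P_Y^{1/2}Z_Y\in\mathbb R^{m\times n_Y}.$$
The *noises* $Z_X,Z_Y$ are independent. Each satisfies $OZ\overset d=Z$ for every orthogonal $O$, and its first $\min(m,n)$ columns are almost surely linearly independent. Their laws are unknown and may differ.

No moments are assumed. We call $Z=Z_0R$ a *Gaussian noise* if $Z_0$ has independent standard normal entries and $R$ is any invertible $n\times n$ matrix. Every positive definite temporal covariance $R^\top R$ is thus allowed.

The model of Mariétan and Morgenthaler is also covered. If only $\hat\Sigma=P^{1/2}WP^{1/2}$ is given, with $W$ rotation invariant of rank at least $\min(m,n)$, then $\hat\Sigma^{1/2}Z_0$ satisfies the assumption in law, for an auxiliary $Z_0$.

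**Assumption 2.2.** A *perturbation of order $k$* is a matrix $P=I+U(\Theta-I)U^\top$, where $U$ has $k$ orthonormal columns and $\Theta$ is diagonal with entries greater than $1$, called the spikes. Both $P_X$ and $P_Y$ belong to the class $\mathcal P_k(\theta_0)$ of such matrices whose spikes are at least $\theta_0$. The numbers $k$ and $\theta_0>1$ are fixed and known, and
$$\min(n_X,m)/m\to\gamma_X\in(0,1],\qquad \min(n_Y,m)/m\to\gamma_Y\in(0,1].$$

The spikes may coincide and may grow with $m$ at unrelated rates. We write $U,V$ for the directions of $P_X,P_Y$, and set
$$\Xi_X=(\Theta_X-I)^{-1},\qquad \Xi_Y=(\Theta_Y-I)^{-1},\qquad C=U^\top V.$$
We test ${\rm H}_0:P_X=P_Y$. With $\|\cdot\|$ the operator norm, alternatives are measured by
$$d(P_X,P_Y)=\|U^\top DU\|+\|D\|^2,\qquad D=P_X^{-1/2}P_YP_X^{-1/2}-I. \tag{2.1}$$
For $k=1$ and close populations, $d$ is of the order of $|\theta_Y/\theta_X-1|+\theta_X\sin^2\angle(u,v)$.

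### 2.2 The flag of a sample

Let $\Pi_X(s)$ be the orthogonal projector on the span of the first $sm$ columns of $\mathbf X$, and define $\Pi_Y(s)$ likewise. Fractions such as $s$ are always rounded to a multiple of the inverse dimension.

By rotation invariance, the flag of $Z_X$ is uniformly distributed. The flag of $\mathbf X$ is its image under $P_X^{1/2}$. Hence **the joint law of the two flags depends only on $P_X$ and $P_Y$**, and we may compute it as if the observations were independent and Gaussian.

Early Gram–Schmidt vectors of a sample are better aligned with a spike than late ones. The limiting profile of this alignment, derived in (A.7), is
$$r_{\theta,\gamma}(t)=\begin{cases}\theta\,(1+(\theta-1)t)^{-2},&0\le t\le\gamma,\\ (1+(\theta-1)\gamma)^{-1},&\gamma<t\le1.\end{cases}$$
It is a nonincreasing probability density. With $b=\theta-1$, put
$$\chi_\gamma(\theta)=\int_0^1(r_{\theta,\gamma}-1)^2=\frac{b^2\gamma\,[3-3\gamma+\gamma^2+b\gamma(3-\gamma)+b^2\gamma^2]}{3(1+b\gamma)^3}.$$

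For knots $0<s_1<\dots<s_p<\gamma$ and positive weights $\pi_j$ of sum one, define
$$f(t)=\sum_j\pi_j\frac{\mathbf 1\{t\le s_j\}-s_j}{1-s_j},\qquad F(\xi)=\sum_j\pi_j(1+\xi/s_j)^{-1}.$$
Integration gives $F(1/b)=\int f\,(r_{\theta,\gamma}-1)$. Positive multiples of such $f$ approximate $r_{\theta,\gamma}-1$ in $L^2[0,1]$, so
$$\sqrt{\chi_\gamma(\theta)}=\sup_f F(1/b)/\|f\|_2. \tag{2.2}$$
Thus $\chi_\gamma$ is nondecreasing. Being a nonconstant rational function, it increases strictly from $0$ to $\infty$.

**Definition 2.1.** The *threshold* $\theta_*>1$ is the solution of
$$\boxed{\chi_{\gamma_X}(\theta_*)\,\chi_{\gamma_Y}(\theta_*)=1.}$$

Since $\chi_1(\theta)=(\theta-1)^2/(3\theta)$, we have $\theta_*=(5+\sqrt{21})/2\approx4.79$ when $n_X,n_Y\ge m$. For $n_X=n_Y=m/2$ we have $\theta_*\approx4.81$.

### 2.3 Estimators

Suppose $\theta_0>\theta_*$. Fix $\theta_1\in(\theta_*,\theta_0)$ and put $\xi_1=1/(\theta_1-1)$. Choose knots $s_j<\gamma_X$ and weights $\pi_j$, giving $f,F$. Choose knots $t_j<\gamma_Y$ and weights $\varpi_j$, giving $g,G$ in the same way. By (2.2) we can do this, with $p\ge2$ and some number $\rho$, so that
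$$\|f\|_2\|g\|_2<\rho<F(\xi_1)G(\xi_1). \tag{2.3}$$
Set
$$A_j=\frac{\Pi_X(s_j)-s_jI}{1-s_j},\quad B_j=\frac{\Pi_Y(t_j)-t_jI}{1-t_j},\quad A=\sum_j\pi_jA_j,\quad B=\sum_j\varpi_jB_j.$$

1. If $AB$ does not have exactly $k$ eigenvalues of modulus greater than $\rho$, counted with multiplicity, the procedure fails. Otherwise let $x\in\mathbb R^{m\times k}$ be an orthonormal basis of their invariant subspace, and let $y=Bx$.
2. Solve for the $k\times k$ matrices $S_X,S_X',S_Y,S_Y'$ in
$$(y^\top A_jy)^{-1}=S_X+S_X'/s_j,\qquad (x^\top B_jx)^{-1}=S_Y+S_Y'/t_j,\qquad j=1,2.$$
3. Return
$$\hat\Xi_X=S_X^{-1/2}S_X'S_X^{-1/2},\qquad \hat\Xi_Y=S_Y^{-1/2}S_Y'S_Y^{-1/2},\qquad \hat C=S_X^{-1/2}S_Y^{1/2}G(\hat\Xi_Y)^{-1}.$$

The procedure also fails if a required inverse or positive square root does not exist.

### 2.4 Test statistic

A preliminary projection makes diverging spikes bounded while preserving the difference between the populations. Fix $s_0\in(0,1/2)$ so small that
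$$s_p<\frac{\gamma_X-s_0}{1-s_0},\qquad \frac{\theta_0-1}{1+2s_0\theta_0}>\theta_1-1. \tag{2.4}$$
Let $H$ be an orthonormal basis of the kernel of $\Pi_X(s_0)$. Apply Section 2.3, in dimension $(1-s_0)m$, to $H^\top\mathbf Y$ and to $H^\top\mathbf X$ without its first $s_0m$ columns. Define
$$T=\|\hat C^\top\hat C-I\|+\|\hat\Xi_X\hat C-\hat C\hat\Xi_Y\|,$$
with $T=\infty$ in case of failure.

The statistic does not depend on the choice of the bases $H$ and $x$. It is a rotation invariant function of the flags, so its null law depends only on the $k$ spikes and can be simulated. Let $c_\alpha$ be the supremum of its $(1-\alpha)$-quantiles over spikes in $[\theta_0,\infty)^k$. **We reject when $T>c_\alpha$.**

### 2.5 Comparison with existing tests

The first term of $T$ plays the role of the double angle of Mariétan and Morgenthaler (2020b). The second compares the spikes and their orientation inside the principal subspace. Their tests need distinct spikes, and the residual spike test of (2020c) allows equal spikes at a loss of power. All use a bounded noise spectrum.

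The two-sample tests of Li and Chen (2012), Silin and Fan (2020), Zhang et al. (2022), Lam et al. (2025) and Xu et al. (2026) use independent observations. Bi et al. (2022) treat stationary factor time series. We know of no earlier test for this problem under unrestricted dependence.

Several ingredients have precedents.

- Passing from the general linear group, used by Hoff, to the triangular group is Stein's device (James and Stein, 1961).
- With one knot per sample, $AB$ encodes principal angles, whose outliers were studied by Bao et al. (2019). Nested spans are what allow us to separate spike sizes from angles.
- Li (2025) and Du et al. (2026) study thresholds for two matrices with correlated spikes and independent Gaussian noise entries.
- The factorisation of alternating centred words under finite rank perturbations is known in free probability (Shlyakhtenko, 2018).
- We use the determinant method of Benaych-Georges and Nadakuditi (2011), Schwinger–Dyson equations as in Collins et al. (2009), and a truncated second moment as in Perry et al. (2018).

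## 3 Theorems

Constants denoted by $K$ and $c$ never depend on $m$, the perturbations or the noises. Their values may change from line to line.

### 3.1 Power Theorem

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold with $\theta_0>\theta_*$, and let $\alpha,\beta\in(0,1)$.

1. For every $m$ at which it is defined, the test has level at most $\alpha$, for all noises.
2. There is $K$ such that, for all large $m$ and all noises,
$$\boxed{d(P_X,P_Y)\ge K/\sqrt m\quad\Longrightarrow\quad \mathbb P(T>c_\alpha)\ge1-\beta.}$$

(Proof in Appendix A.4.)

### 3.2 Optimality Theorem

A test is *invariant* if it is unchanged when the same orthogonal matrix is applied to both samples.

**Theorem 3.2.** Suppose Assumption 2.2 holds, $n_Y=O(m)$, and both noises have independent standard normal entries. For every $K$ there is $K'$ such that the following holds for large $m$ and all $\alpha$. If $d(P_X,P_Y)\le K/\sqrt m$, every invariant test of level $\alpha$ has power at most $K'\sqrt\alpha$ at $(P_X,P_Y)$.

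(Proof in Appendix A.5.) Together, the two theorems give the following.

**Corollary 3.1.** Let $\theta_0>\theta_*$ and $n_Y=O(m)$. For any sequence of pairs in $\mathcal P_k(\theta_0)$, the following are equivalent.

1. $\sqrt m\,d(P_X,P_Y)\to\infty$.
2. At every level, the power of our test tends to one, uniformly over all noises.
3. At every level, some invariant test for independent standard normal noise has power tending to one.

### 3.3 Threshold Theorem

**Theorem 3.3.** Suppose Assumption 2.2 holds with $1<\theta_0<\theta_*$. Let $\varphi_m$ be any tests of level at most $\alpha<1$ for all Gaussian noises. Then
$$\limsup_{m\to\infty}\ \inf\ \mathbb E\varphi_m<1,$$
where the infimum is over Gaussian noises and pairs in $\mathcal P_k(\theta_0)$ with $d(P_X,P_Y)\ge(\theta_0-1)^2$.

(Proof in Appendix A.8.)

*Remark 3.1.* Some knowledge of the spikes, here $k$ and $\theta_0$, is unavoidable. If $U$ and $V$ are independent and uniform, then $\mathbf X$ and $\mathbf Y$ are themselves admissible noises. This alternative is then identical in law to a null case with $P_X=P_Y=I$.

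### 3.4 Many more variables than observations

For one strong spike we also obtain the minimax rate outside the proportional regime.

**Theorem 3.4.** Let $n_X=n_Y=n\le m$ and $P_X,P_Y\in\mathcal P_1(10m/n)$. Put $\sigma=\theta_X\sin^2\angle(u,v)$. If $\alpha,\beta>0$ and $\alpha+\beta<1$, there are $0<c<K$ such that, for large $n$ and all $m\ge n$:

1. Some test has, for all noises, level at most $\alpha$ and power at least $1-\beta$ whenever $\sigma\ge Km/n^{3/2}$.
2. No test has these properties with $c$ in place of $K$, even if only Gaussian noises are considered.

(Proof in Appendix A.9.)

## 4 Tools for the proofs

### 4.1 Words in two uniform flags

Let $A_j^0,B_j^0,A^0,B^0$ be the matrices of Section 2.3 computed from $Z_X,Z_Y$. They have trace zero. Fix $\rho_1$ with $\|f\|_2\|g\|_2<\rho_1<\rho$.

The *$X$-letters* are $A_1^0,\dots,A_p^0$ and $\mathsf a=A^0/\sqrt{\rho_1}$. The *$Y$-letters* are $B_1^0,\dots,B_p^0$ and $\mathsf b=B^0/\sqrt{\rho_1}$. We call $\mathsf a$ and $\mathsf b$ *standard*. A *word* $w$ is a nonempty sequence alternating between the two alphabets, in which at most one letter other than the first and the last is not standard. We also write $w$ for the product of its letters, and $|w|$ for its length. There are at most $Kl$ words of length $l$.

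**Lemma 4.1.** There are $K$ and $\kappa<1$ such that, with probability tending to one,
$$\|w\|\le K\kappa^{|w|}\quad\text{for all words }w. \tag{4.1}$$
For any deterministic $E$ with $2k$ orthonormal columns,
$$\varepsilon:=\sum_w\|E^\top wE\|=O_p(m^{-1/2}),$$
and the law of $\varepsilon$ does not depend on $E$.

### 4.2 Effect of a perturbation

From now on the range of $E$ contains those of $U$ and $V$. Put $\bar U=E^\top U$ and $\bar V=E^\top V$. Let $J_X$ be the projector on the column span of $(E,A_1^0E,\dots,A_p^0E)$, and define $J_Y$ likewise.

**Lemma 4.2.** The matrix $\Delta_{X,j}=A_j-A_j^0$ satisfies $\Delta_{X,j}=J_X\Delta_{X,j}J_X$. For small $\varepsilon$, uniformly over all perturbations of order $k$,
$$E^\top\Delta_{X,j}E=\bar U(I+\Xi_X/s_j)^{-1}\bar U^\top+O(\varepsilon).$$
The analogous statements hold for $\Delta_{Y,j}=B_j-B_j^0$.

### 4.3 Estimation Theorem

**Theorem 4.1.** For each $\beta>0$ there is $K$ with the following property. For large $m$ and any two perturbations of order $k$, both statements below hold for the procedure of Section 2.3, with probability at least $1-\beta$.

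1. If all eigenvalues of $F(\Xi_X)CG(\Xi_Y)C^\top$ are at least $F(\xi_1)G(\xi_1)$, then Step 1 succeeds.
2. If Step 1 succeeds, so do the other steps, $\|\Xi_X\|+\|\Xi_Y\|\le K$, and for some orthogonal $O_1,O_2$,
$$\|\hat\Xi_X-O_1^\top\Xi_XO_1\|+\|\hat\Xi_Y-O_2^\top\Xi_YO_2\|+\|\hat C-O_1^\top CO_2\|\le K/\sqrt m.$$

### 4.4 Lemmas for the lower bounds

**Lemma 4.3.** Fix the dimensions, two priors on $(P_X,P_Y)$, and $\eta>0$. There is a mixture of Gaussian noises such that, under each prior, the data are within $\eta$ in total variation of a randomised function of the two flags. The function is the same for both priors.

**Lemma 4.4.** Let $1<\theta<\theta_*$ and $P_u=I+(\theta-1)uu^\top$. Let $\mathbb P_m$ be the law of the flags when $P_X=P_Y=P_u$ with $u$ uniform. Let $\mathbb Q_m$ be their law when $P_X=P_u$ and $P_Y=P_v$, with $u,v$ independent and uniform. Then $\mathbb P_m$ is contiguous to $\mathbb Q_m$.

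## 5 Conclusion

In the proportional regime, arbitrary dependence imposes a threshold on the spikes. Above it, the detectable alternatives are those of independent data. Equal spikes need no special treatment, which removes the first of the two limitations noted by Mariétan and Morgenthaler (2020b). Their second limitation, rotation invariance of the noise, remains.

We have not treated the case $\theta_0=\theta_*$ or found the best constant in Theorem 3.1. No simulations were run, so the power at moderate dimensions is still to be assessed.

## Appendix A: Proofs

We write $\operatorname{tr}=m^{-1}\operatorname{Trace}$.

### A.1 Proof of Lemma 4.1

**Norms.** A family of matrices *converges strongly* if the normalised trace and the norm of every polynomial converge to their values in a $C^*$-algebra with a faithful trace. We use two published results.

- A strongly convergent family of deterministic matrices remains so, almost surely, when a normalised GOE matrix is adjoined (Fan, Sun and Wang, 2021, Section 4.2).
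- If $a,b$ are free and centred in a tracial von Neumann algebra, the spectral radius of $ab$ is $\|a\|_2\|b\|_2$ (Haagerup and Larsen, 2000, Proposition 4.1).

After a common rotation, the first flag is the coordinate flag. Generate the second from the off-diagonal block of a $2m\times2m$ GOE matrix. The first $t_jm$ columns of this block are cut out by deterministic diagonal projectors. Since $t_j<1$, their singular values stay away from zero. The projector on their span is therefore a fixed continuous function of a polynomial in these matrices. Hence the letters converge strongly.

Independent uniform flags are asymptotically free (Collins and Śniady, 2006). The limit of $\mathsf{ab}$ thus has spectral radius $\|f\|_2\|g\|_2/\rho_1<1$. So for some fixed $l_0$ we have $\|(\mathsf{ab})^{l_0}\|<1/4$ with probability tending to one.

Let $\psi\in[0,1]$ be a Lipschitz function of this norm, equal to $1$ below $1/4$ and to $0$ above $1/2$. A word has at most three letters that are not standard, so (4.1) holds wherever $\psi>0$. Freeness and this summable bound give
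$$\tau:=\sum_w|\operatorname{tr}w|=o_p(1).$$
Write $\tau=\tau_{\rm even}+\tau_{\rm odd}$ according to the parity of the length.

**Even words.** Let $w$ have even length $l$. By transposition, assume it begins with a $Y$-letter. Write $w_{\le j}$ and $w_{>j}$ for its first $j$ letters and the rest. Let $\partial_\Omega$ be the derivative when the second flag is rotated by $e^{t\Omega}$, with $\Omega$ antisymmetric. Then
$$\partial_\Omega w=\sum_{j=0}^{l-1}(-1)^jw_{\le j}\,\Omega\,w_{>j}.$$
With $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$, this gives
$$\zeta_w:=m^{-2}\sum_{a,b}\partial_{\Omega_{ab}}w_{ab}=\sum_{j=0}^{l-1}(-1)^j\Big[\operatorname{tr}w_{\le j}\operatorname{tr}w_{>j}-m^{-1}\operatorname{tr}(w_{\le j}^\top w_{>j})\Big]. \tag{A.1}$$
Integration by parts under Haar measure yields
$$\mathbb E[\psi^2\zeta_w^2]=-m^{-2}\,\mathbb E\Big[\partial_\Omega(\psi^2\zeta_w)\big|_{\Omega=w-w^\top}\Big]\le Km^{-2}l^2\kappa^{2l}.$$
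Indeed, (4.1) applied to subwords gives $|\partial_\Omega(\psi^2\zeta_w)|\le Kl^2\kappa^l\|\Omega\|$, and $\|w-w^\top\|\le K\kappa^l$ where $\psi>0$. Consequently $\sum_w|\zeta_w|=O_p(1/m)$.

The product of traces for $j=0$ in (A.1) is $\operatorname{tr}w$. The others come from splitting $w$ into two words, and the two parts determine $w$. Summing over $w$,
$$\tau_{\rm even}\le\tau^2+O_p(1/m). \tag{A.2}$$

**Odd words.** A single letter has trace zero. For a longer odd word $w=Lw'L'$, the letters $L,L'$ come from the same alphabet. The projectors of a flag are nested, so $L'L$ is $\operatorname{tr}(L'L)I$ plus a bounded linear combination of letters $L''$ of that alphabet. Hence
$$|\operatorname{tr}w|\le|\operatorname{tr}(L'L)|\,|\operatorname{tr}w'|+K\sum_{L''}|\operatorname{tr}(L''w')|,$$
and each $L''w'$ is an even word.

Iterate this inequality. All but at most two of the factors $\operatorname{tr}(L'L)$ are alternately $\operatorname{tr}\mathsf a^2$ and $\operatorname{tr}\mathsf b^2$, whose product tends to a limit below one. After $i$ steps the accumulated factor is therefore at most $K\kappa_1^i$, with $\kappa_1<1$. A given word arises from at most $K(i+1)$ words by removing $i+1$ letters at each end. Thus $\tau_{\rm odd}\le K\tau_{\rm even}$. Together with (A.2) and $\tau=o_p(1)$, this gives $\tau=O_p(1/m)$.

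**Compression.** The joint law of the letters is invariant under conjugation. We may therefore take $E$ uniform and independent of them. The variance bound for quadratic and bilinear forms of a uniform frame gives
$$\mathbb E\big[\|E^\top wE-(\operatorname{tr}w)I\|\ \big|\ \text{letters}\big]\le K\|w\|/\sqrt m.$$
Sum over $w$ on the event (4.1). ∎

### A.2 Proof of Lemma 4.2

Let $N_j$ be the projector on the first $s_jm$ columns of $Z_X$. The range of $J_X$ is invariant under every $N_j$ and under $P_X^{1/2}$. On its orthogonal complement $P_X$ is the identity, so $\Pi_X(s_j)=N_j$ there. This proves the first claim.

Let $Q$ be an orthonormal basis of the range of $N_j$. Then $\Pi_X(s_j)=P_X^{1/2}Q(Q^\top P_XQ)^{-1}Q^\top P_X^{1/2}$. With $\Gamma=E^\top N_jE$ and $\bar P=E^\top P_XE$, the Woodbury identity gives
$$E^\top\Pi_X(s_j)E=\big(I+\bar P^{-1/2}(\Gamma^{-1}-I)\bar P^{-1/2}\big)^{-1}. \tag{A.3}$$
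This identity holds for any orthonormal $E$ whose range contains that of $U$.

Here $\Gamma=s_jI+O(\varepsilon)$, and (A.3) is Lipschitz in $\Gamma$ near $s_jI$, uniformly in $\bar P\succeq I$. Substitute $\Gamma=s_jI$, subtract $s_jI$ and divide by $1-s_j$. ∎

### A.3 Proof of Theorem 4.1

We work on the event where (4.1) holds and $\varepsilon\le K/\sqrt m$. The argument is then deterministic. Put $\Delta_X=A-A^0$ and $\Delta_Y=B-B^0$, which are bounded.

The Gram matrix of $(E,A_1^0E,\dots,A_p^0E)$ tends to a positive definite limit, because the functions $1$ and $\mathbf 1\{t\le s_j\}$ are linearly independent. A bounded vector in the range of $J_X$ therefore has bounded coefficients on these columns. Also, $|J_X\nu|$ is bounded by a constant times the largest scalar product of $\nu$ with them, in absolute value. The same holds for $J_Y$.

**A: Counting eigenvalues.** For $|z|\ge\rho$, the series
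$$\mathcal R=(z-A^0B^0)^{-1}=\sum_{l\ge0}z^{-l-1}\rho_1^l(\mathsf{ab})^l$$
converges. We have
$$\det(z-AB)=\det\begin{pmatrix}zI&-A\\-B&I\end{pmatrix},\qquad \begin{pmatrix}zI&-A^0\\-B^0&I\end{pmatrix}^{-1}=\begin{pmatrix}\mathcal R&\mathcal RA^0\\B^0\mathcal R&I+B^0\mathcal RA^0\end{pmatrix}.$$
By Lemma 4.2,
$$\frac{\det(z-AB)}{\det(z-A^0B^0)}=\det\left[I-\begin{pmatrix}J_Y\mathcal RJ_X&J_Y\mathcal RA^0J_Y\\J_XB^0\mathcal RJ_X&J_X(I+B^0\mathcal RA^0)J_Y\end{pmatrix}\begin{pmatrix}0&\Delta_X\\\Delta_Y&0\end{pmatrix}\right].$$
Pair each of the four compressed blocks with the spanning columns above, and expand $\mathcal R$. Every term is a bounded multiple of some $E^\top wE$, except for the empty product in the two diagonal blocks. The first block matrix is therefore $\operatorname{diag}(z^{-1}EE^\top,EE^\top)+O(\varepsilon)$. All ranks are bounded, so uniformly in $|z|\ge\rho$,
$$\frac{\det(z-AB)}{\det(z-A^0B^0)}=\det\big(I_k-z^{-1}F(\Xi_X)CG(\Xi_Y)C^\top\big)+O(\varepsilon).$$
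Statement 1 follows from (2.3) and Rouché's theorem in the variable $1/z$.

**B: The invariant subspace.** Suppose Step 1 succeeds, and write $ABx=x\Lambda$. The matrix $\Lambda$ is bounded and its eigenvalues have modulus above $\rho$. Fix $\rho_2\in(\rho_1,\rho)$. The Cayley–Hamilton theorem and Cauchy's formula for $(\Lambda-z)^{-1}$ on $|z|=\rho_2$ give
$$\Lambda^{-l-1}=\sum_{i<k}\mu_{li}\Lambda^i,\qquad|\mu_{li}|\le K\rho_2^{-l}.$$
With $\Phi=A^0\Delta_Yx+\Delta_Xy$ we have $x\Lambda=A^0B^0x+\Phi$. Hence
$$x=\sum_{l\ge0}(A^0B^0)^l\,\Phi\,\Lambda^{-l-1},\qquad y=B^0x+\Delta_Yx. \tag{A.4}$$
Expanding $\Delta_Xy$ and $\Delta_Yx$ on the spanning columns, we get
$$x=Eb+\sum_wwEc_w,\qquad y=Eb'+\sum_wwEc_w',$$
with bounded coefficient matrices. The words in $x$ begin with an $X$-letter and those in $y$ with a $Y$-letter. In both sums only the last letter can fail to be standard.

If $w,w'$ occur in $x$, then $B_j^0w$ and $w^\top B_j^0w'$ are words. The definition of $\varepsilon$ thus gives
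$$J_Yx=Eb+O(\varepsilon),\qquad x^\top B_j^0x=O(\varepsilon),\qquad E^\top B^0x=O(\varepsilon).$$
The same relations hold for $y$, with $J_X,b',A_j^0,A^0$. Put $b_Y=\bar V^\top b$ and $b_X=\bar U^\top b'$. By Lemma 4.2,
$$\begin{aligned}x^\top B_jx&=b_Y^\top(I+\Xi_Y/t_j)^{-1}b_Y+O(\varepsilon),\\ y^\top A_jy&=b_X^\top(I+\Xi_X/s_j)^{-1}b_X+O(\varepsilon).\end{aligned} \tag{A.5}$$
Applying $E^\top$ to $y=Bx$ and $x\Lambda=Ay$ gives $b'=\bar VG(\Xi_Y)b_Y+O(\varepsilon)$, and then
$$b_X=CG(\Xi_Y)b_Y+O(\varepsilon),\qquad b\Lambda=\bar UF(\Xi_X)CG(\Xi_Y)b_Y+O(\varepsilon). \tag{A.6}$$

**C: Inversion.** For a unit vector $\nu\in\mathbb R^k$, these relations show that $|\Phi\nu|$ and $|b\Lambda\nu|$ are at most $K(|b\nu|+\varepsilon)$. By (A.4),
$$1=|x\nu|\le K\max_{i<k}|\Phi\Lambda^i\nu|\le K(|b\nu|+\varepsilon).$$
The smallest singular values of $b$ and $b\Lambda$ are therefore bounded below. By (A.6), each of the four bounded square matrices $F(\Xi_X),C,G(\Xi_Y),b_Y$ has a bounded inverse, and so does $b_X$. Since $F$ and $G$ vanish at infinity, $\Xi_X$ and $\Xi_Y$ are bounded.

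We may now invert (A.5):
$$S_Y=b_Y^{-1}b_Y^{-\top}+O(\varepsilon),\qquad S_Y'=b_Y^{-1}\Xi_Yb_Y^{-\top}+O(\varepsilon),$$
and likewise for $X$. Take polar decompositions $b_X=O_1|b_X|$ and $b_Y=O_2|b_Y|$. Then $S_Y^{-1/2}=|b_Y|+O(\varepsilon)$ and $\hat\Xi_Y=O_2^\top\Xi_YO_2+O(\varepsilon)$, and likewise for $X$. Finally, (A.6) gives
$$O_1^\top CO_2=|b_X||b_Y|^{-1}G(O_2^\top\Xi_YO_2)^{-1}+O(\varepsilon)=\hat C+O(\varepsilon).\qquad∎$$

### A.4 Proof of Theorem 3.1

The level follows from Section 2.2 and the definition of $c_\alpha$. For the power we may assume standard normal noise. Given the first $s_0m$ columns of $\mathbf X$, the projected samples are independent Gaussian samples with covariances $P_X'=H^\top P_XH$ and $P_Y'=H^\top P_YH$. These are almost surely perturbations of order $k$, so Theorem 4.1 applies conditionally. Primes refer to this pair. All estimates below are uniform in $P_X,P_Y$.

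**A: The projected spikes are bounded.** Let $N_0$ project on the first $s_0m$ columns of $Z_X$, and let $\Gamma=U^\top N_0U$. By (A.3),
$$U^\top HH^\top U=\big(I+\Theta_X^{1/2}(\Gamma^{-1}-I)^{-1}\Theta_X^{1/2}\big)^{-1}.$$
With probability tending to one, $s_0I\preceq(\Gamma^{-1}-I)^{-1}\preceq2s_0I$. The nonzero eigenvalues of $P_X'-I$ are those of $(\Theta_X-I)^{1/2}U^\top HH^\top U(\Theta_X-I)^{1/2}$. By (2.4) they then lie in $[\theta_1-1,\,1/s_0]$.

Under ${\rm H}_0$ we can take $C'=I$ and $\Xi_X'=\Xi_Y'\preceq\xi_1I$. Theorem 4.1 gives $T=O_p(m^{-1/2})$ uniformly, so $c_\alpha\le K/\sqrt m$.

**B: The projection preserves the separation.** The matrix $\tilde H=P_X^{1/2}H(P_X')^{-1/2}$ is an orthonormal basis of the kernel of $N_0$. Direct computation gives
$$D'=\tilde H^\top D\tilde H,\qquad I-(P_X')^{-1}=\tilde H^\top(I-P_X^{-1})\tilde H.$$
Thus $U'$ and $\tilde H^\top U$ have the same range. The range of $D$ lies in that of $E$, and $E^\top\tilde H\tilde H^\top E=(1-s_0)I+O_p(m^{-1/2})$. It follows that $\|D'\|\ge\|D\|/2$ with probability tending to one, and that
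$$\|U'^\top D'U'\|\ge\|U^\top\tilde HD'\tilde H^\top U\|\ge(1-s_0)^2\|U^\top DU\|-O_p(m^{-1/2})\|D\|.$$
Since $m^{-1/2}\|D\|\le\|D\|^2+1/m$, we have $d\le K(d'+1/m)$ with probability at least $1-\beta/3$.

**C: Acceptance forces a small separation.** Work on the events of A and B and on that of Theorem 4.1, with total probability at least $1-\beta$. If $T\le c_\alpha$, the procedure has succeeded, and
$$\|C'^\top C'-I\|+\|\Xi_X'C'-C'\Xi_Y'\|\le K/\sqrt m.$$
Rotate the basis $V'$ by the polar factor of $C'$, and conjugate $\Xi_Y'$ accordingly. Then $\|C'-I\|$, $\|\Xi_X'-\Xi_Y'\|$ and $\|U'-V'\|^2$ are all at most $K/\sqrt m$. By A, $\Xi_X'\succeq s_0I$. Therefore
$$P_Y'-P_X'=V'(\Xi_Y')^{-1}V'^\top-U'(\Xi_X')^{-1}U'^\top$$
has norm $O(m^{-1/4})$. Its compression to $U'$ is $C'(\Xi_Y')^{-1}C'^\top-(\Xi_X')^{-1}=O(m^{-1/2})$. Hence $d'\le K/\sqrt m$, and by B also $d\le K/\sqrt m$. For any larger $d$, the test rejects on this event. ∎

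### A.5 Proof of Theorem 3.2

Let $O$ be uniform among orthogonal matrices that fix the columns of $U$, and put $D_O=ODO^\top$. An invariant test has the same power at every pair $(P_X,OP_YO^\top)$. Let $L$ be the likelihood ratio of this mixture with respect to $(P_X,P_X)$. Gaussian integration gives, for an independent copy $O'$,
$$\mathbb E_0L^2=\mathbb E\det(I-D_OD_{O'})^{-n_Y/2}.$$
The matrix $D$ has rank at most $2k$, and $\|D\|^2\le K/\sqrt m$. Hence
$$-\log\det(I-D_OD_{O'})\le\operatorname{Trace}(D_OD_{O'})+K/m.$$
Choose $E=(U,U_1)$ and put $M=U_1^\top O^\top O'U_1$. Expanding in blocks,
$$\operatorname{Trace}(D_OD_{O'})\le k\|U^\top DU\|^2+3k\|D\|^2\|M\|.$$
The entries of $\sqrt mM$ are uniformly sub-Gaussian. Therefore $\mathbb E_0L^2\le K\,\mathbb Ee^{K\sqrt m\|M\|}$ is bounded. By the Cauchy–Schwarz inequality the power is at most $(\alpha\,\mathbb E_0L^2)^{1/2}$. ∎

### A.6 Proof of Lemma 4.3

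This is the Hunt–Stein argument. The group $\mathcal T$ of upper triangular $n\times n$ matrices with positive diagonal is solvable, hence amenable. It therefore carries probability measures $\nu_j$ with $\|R_0\nu_j-\nu_j\|_{\rm TV}\to0$ for every $R_0\in\mathcal T$ (Bondar and Milnes, 1981).

Write $P^{1/2}Z_0=QR_0$ with $R_0\in\mathcal T$, where $Q$ consists of the Gram–Schmidt vectors, padded with zero columns if $n>m$. Take the noise $Z_0R$ with $R\sim\nu_j$ independent. The total variation distance between the data $QR_0R$ and $QR$ is at most $\mathbb E\|R_0\nu_j-\nu_j\|_{\rm TV}$. Under each prior this tends to zero by dominated convergence.

The matrix $Q$ is obtained from the flag by choosing independent uniform signs. Apply the construction independently to both samples. ∎

### A.7 Proof of Lemma 4.4

**A: The likelihood.** Consider one sample, and let $n$ now denote the minimum of its size and $m$. Complete its Gram–Schmidt vectors uniformly to an orthogonal matrix $Q$. Put $a=Q^\top u$ and $\psi_i=\theta-(\theta-1)(a_1^2+\dots+a_i^2)\in[1,\theta]$.

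Given the previous columns, column $i\le n$ is the direction of a Gaussian vector in their orthogonal complement. Its density with respect to the uniform law is $\psi_{i-1}^{-1/2}(\psi_i/\psi_{i-1})^{-(m-i+1)/2}$. The density of $Q$ with respect to Haar measure is thus
$$\ell(a)=\theta^{(m-1)/2}\,\psi_n^{-(m-n+1)/2}\prod_{i=1}^{n-1}\psi_i^{-1}.$$
This is also the density of $a$ on the sphere. Both $\log\ell$ and its second derivative along great circles are bounded in absolute value by $Km$.

Let $\omega$ be uniform on the sphere and $\Gamma_i=\omega_1^2+\dots+\omega_i^2$. By (A.3), the sums $a_1^2+\dots+a_i^2$ for $i\le n$ have the joint law of $\theta\Gamma_i/(1+(\theta-1)\Gamma_i)$. The signs and the completion are uniform, so we can represent
$$a_i=\sqrt{\varrho_i}\,\omega_i,\qquad\varrho_i=\begin{cases}\theta\,(1+(\theta-1)\Gamma_{i-1})^{-1}(1+(\theta-1)\Gamma_i)^{-1},&i\le n,\\(1+(\theta-1)\Gamma_n)^{-1},&i>n.\end{cases} \tag{A.7}$$
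Each $\Gamma_i$ is a function of $a$, Lipschitz uniformly in $i$ and $m$. For fixed $\delta>0$, the set $\mathcal G_\delta=\{a:\max_i|\Gamma_i-i/m|\le\delta\}$ has probability tending to one under $\ell$.

**B: The overlap of two copies.** Let $a,a'$ be independent with density $\ell$. Put $h(q)=-\frac12\log(1-q^2)$ and $\chi=\chi_\gamma(\theta)$. Given $\eta>0$ and $q_0<1$, we claim that for small $\delta$ and large $m$,
$$\mathbb P\big(|\langle a,a'\rangle|\ge q;\ a,a'\in\mathcal G_{2\delta}\big)\le2\exp\Big[-m\Big(\frac1{1+\chi}-\eta\Big)h(q)\Big],\qquad0\le q\le q_0. \tag{A.8}$$

Let $h^*$ be the Legendre transform of $h$. If $\upsilon$ is one coordinate of a uniform unit vector in $\mathbb R^N$, then
$$\mathbb Ee^{(N-1)\lambda\upsilon}\le e^{(N-1)h^*(\lambda)},\qquad\lambda\ge0. \tag{A.9}$$
Indeed, integration by parts shows that the mean $\mu$ of the exponentially tilted law satisfies $\mu=\lambda\,\mathbb E_\lambda(1-\upsilon^2)\le\lambda(1-\mu^2)$. Thus $\mu\le(h^*)'(\lambda)$, and we integrate in $\lambda$.

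Choose a step function strictly above $r_{\theta,\gamma}$ and uniformly close to it, with values $r_j$. Divide the indices into the corresponding blocks, of sizes $m_j$, cutting at $n$ if $\gamma<1$. Let $\hat\omega$ be $\omega$ normalised within each block. For small $\delta$ and large $m$, (A.7) shows that when $a,a'\in\mathcal G_{2\delta}$,
$$m|a_ia_i'|\le(m_j-1)r_j|\hat\omega_i\hat\omega_i'|\qquad\text{for $i$ in block }j.$$
The signs are independent of the absolute values and of $\mathcal G_{2\delta}$. Average over them, use the monotonicity of $\cosh$, and apply (A.9) in each block:
$$\mathbb E\big[e^{\lambda m\langle a,a'\rangle};\ a,a'\in\mathcal G_{2\delta}\big]\le\exp\sum_jm_jh^*(\lambda r_j).$$

Put $w_j=m_j/m$, $M_1=\sum w_jr_j$ and $M_2=\sum w_jr_j^2$. For $c_j\in(-1,1)$ and $\bar c=\sum w_jr_jc_j/M_1$, the Jensen and Cauchy–Schwarz inequalities give
$$M_1^2\bar c^{\,2l}\le\Big(\sum_jw_jr_j|c_j|^l\Big)^2\le M_2\sum_jw_jc_j^{2l},\qquad l\ge1.$$
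Since $h(q)=\sum_{l\ge1}q^{2l}/(2l)$, we get $\sum w_jh(c_j)\ge(M_1^2/M_2)h(\bar c)$. Therefore
$$\sum_jw_jh^*(\lambda r_j)\le\sup_{\bar c}\big[\lambda M_1\bar c-(M_1^2/M_2)h(\bar c)\big].$$
Chernoff's bound now has exponent $m(M_1^2/M_2)h(q/M_1)$. We can make $M_1$ and $M_2$ as close as we wish to $1$ and $1+\chi$. This proves (A.8).

**C: From tails to densities.** For independent *uniform* $a,a'$, define
$$\Psi(q)=\mathbb E\big[\ell(a)\ell(a')\mathbf 1\{a,a'\in\mathcal G_\delta\}\ \big|\ \langle a,a'\rangle=q\big].$$
Write $a=e\cos\phi+a'\sin\phi$, with $e$ a uniform unit vector orthogonal to $a'$. The angle has density $c_m\cos^{m-2}\phi$, where $c_m$ is of order $\sqrt m$.

Fix $e,a'$ and $q=\sin\phi$ with $|q|\le q_0$. Near $\phi$, the function $\log(\ell(a)\cos^{m-2}\phi)$ has second derivative at least $-Km$. By Jensen's inequality, its exponential at $\phi$ is at most $K$ times its average over $[\phi-m^{-1/2},\phi+m^{-1/2}]$. A point of $\mathcal G_\delta$ stays in $\mathcal G_{2\delta}$ along this arc. Integrating over $e$ and $a'$, we bound $\Psi(q)\cos^{m-2}\phi$ by $K$ times the probability in (A.8) at $(|q|-m^{-1/2})_+$.

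This shift changes the exponent by at most $K\sqrt m|q|\le\eta mh(q)+K'$. Hence
$$\Psi(q)\le K\exp\Big[m\Big(\frac\chi{1+\chi}+2\eta\Big)h(q)\Big],\qquad|q|\le q_0. \tag{A.10}$$

**D: The second moment.** It suffices to prove contiguity for $(Q_X,Q_Y)$. Under $\mathbb Q_m$ these are independent Haar matrices, and the likelihood ratio is
$$L=\mathbb E_u[\ell_X(Q_X^\top u)\ell_Y(Q_Y^\top u)].$$
Let $\tilde L$ be the same integral with both arguments restricted to their sets $\mathcal G_\delta$. Then $\mathbb E_{\mathbb Q}(L-\tilde L)\to0$ and
$$\mathbb E_{\mathbb Q}\tilde L^2=c_m\int_{-\pi/2}^{\pi/2}\Psi_X(\sin\phi)\Psi_Y(\sin\phi)\cos^{m-2}\phi\,d\phi.$$
Since $\Psi_X\Psi_Y\le e^{Km}$ whatever $\delta$, we can first choose $q_0$ so that the region $|\sin\phi|>q_0$ contributes $o(1)$. The condition $\theta<\theta_*$ means $\chi_X\chi_Y<1$, which is equivalent to
$$\frac{\chi_X}{1+\chi_X}+\frac{\chi_Y}{1+\chi_Y}<1.$$
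For small $\eta$, (A.10) bounds the remaining integral by $K\sqrt m\int\cos^{cm-2}\phi\,d\phi=O(1)$. So $L$ is uniformly integrable, which gives contiguity. ∎

### A.8 Proof of Theorem 3.3

Fix $\theta\in(\theta_0,\theta_*)$ and $P_1=I+(\theta-1)\sum_{i<k}e_ie_i^\top$. Multiply both samples of Lemma 4.4 by $P_1^{1/2}$. The covariances become $P_1^{1/2}P_uP_1^{1/2}$ and $P_1^{1/2}P_vP_1^{1/2}$.

Uniform vectors are asymptotically orthogonal to the $e_i$. With probability tending to one, both matrices therefore lie in $\mathcal P_k(\theta_0)$. They are equal when $u=v$. When $u,v$ are independent, $\|D\|\to\theta-1>\theta_0-1$ in probability.

Suppose the infimum of the power tends to one along a subsequence. Lemma 4.3 with $\eta=1/m$ gives randomised tests of the flags that reject with probability at most $\alpha+o(1)$ under $\mathbb P_m$, and with probability tending to one under $\mathbb Q_m$. This contradicts Lemma 4.4. ∎

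### A.9 Proof of Theorem 3.4

**Upper bound.** Project both samples on an independent uniform subspace of dimension $n$. On a plane containing $u$ and $v$, all squared lengths are multiplied by $(n/m)(1+o_p(1))$, uniformly in $m\ge n$. With probability tending to one, the new pair lies in $\mathcal P_1(9)$ and
$$\sigma':=(\theta_X'-1)\sin^2\angle(u',v')\ge\frac{n}{2m}\,\sigma.$$
Let $\nu$ be a unit vector in the new plane orthogonal to $v'$. Applying $D'$ to $(P_X')^{1/2}\nu$ gives
$$\|D'\|^2\ge\frac{\theta_X'-1}{\theta_X'}\cdot\frac{\sigma'}{1+\sigma'}.$$
Now use Theorem 3.1 in dimension $n$, with $\theta_0=9$, $\gamma_X=\gamma_Y=1$, and error probabilities $\alpha/2$ and $\beta/2$.

**Lower bound.** Give both perturbations the spike $\theta$, and take $u=e_1$. Under the null let $v=u$. Under the alternative let $v$ be proportional to $e_1+b/\sqrt\theta$, where $b\sim N(0,\eta I_{m-1})$ is orthogonal to $e_1$ and $\eta=2cn^{-3/2}$.

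For fixed $m,n$ let $\theta\to\infty$. Then $\sigma\to|b|^2$, which exceeds $cm/n^{3/2}$ with probability tending to one as $n\to\infty$. Under the null, $P_X^{-1/2}\mathbf Y$ is standard normal. Under the alternative it converges in total variation to a matrix whose first row $z$ is standard normal and whose other rows, given $z$, are independent $N(0,I+\eta zz^\top)$.

Write $I+\eta zz^\top=LL^\top$ with $L$ lower triangular. Right multiplication by $L^{-\top}$ preserves the flag. It makes the other rows standard normal and independent of the first row, which becomes $\tilde z=L^{-1}z$. With $S_i=z_1^2+\dots+z_i^2$,
$$\tilde z_i=\frac{z_i}{\sqrt{(1+\eta S_{i-1})(1+\eta S_i)}},\qquad\frac{\partial\tilde z_i}{\partial z_i}=\frac{(1+\eta S_{i-1})^{1/2}}{(1+\eta S_i)^{3/2}},\qquad|\tilde z|^2=\frac{S_n}{1+\eta S_n}.$$
This map is triangular and injective. The Kullback–Leibler divergence of $\tilde z$ from the standard normal law is therefore
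$$\mathbb E\Big[-\frac{\eta S_n^2}{2(1+\eta S_n)}+\sum_{i<n}\log(1+\eta S_i)+\frac32\log(1+\eta S_n)\Big].$$
It is at most
$$\eta\Big[-\frac{n(n+2)}2+\frac{n(n-1)}2+\frac{3n}2\Big]+\frac{\eta^2}2\,\mathbb ES_n^3=\frac{\eta^2}2\,n(n+2)(n+4).$$
The law of $\mathbf X$ is the same under both hypotheses. By Pinsker's inequality, the laws of the flags are within $c+o(1)$ in total variation when $\theta$ is large enough. Choose $c<1-\alpha-\beta$ and apply Lemma 4.3. ∎
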